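# A Gadget-Free Hardness Proof for Pure Nash Equilibria in Generalized Interdependent Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the existence of pure-strategy Nash equilibria (PSNE) in generalized interdependent-security (IDS) games. Chan and Ortiz proved that the problem is NP-complete when some players exhibit strategic complementarity (SC) and others strategic substitutability (SS). We give a simpler proof. A player's safety in an IDS game is a product, so an instance of Subset Product becomes a game directly, with one SS player per number and one additional SC player. With parameters written in binary, this shows that the problem stays NP-complete for uniform-transfer games with exactly one SC player. A second short reduction, which allows general graphs and many SC players, gives NP-completeness in the strong sense.

## 1 Introduction

In an *interdependent security (IDS) game* [1], each agent decides whether to pay for protection against a bad event. The event may strike the agent directly, or it may arrive from an unprotected neighbor.

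For a concrete picture, think of firms on a shared computer network, each deciding whether to buy a security product. If the product mainly stops infections that start in-house, it is worth buying only when the other firms are safe. If it mainly stops infections that come from the other firms, it is worth buying only when they are unsafe. The *generalized IDS games*, or *$\alpha$-IDS games*, of Chan and Ortiz [2] allow both kinds of firm. The first kind is an *SC player* and the second an *SS player*. A game with both kinds may have no PSNE, and Theorem 1 of [2] states that deciding whether it has one is NP-complete.

Our goal is to prove that theorem with as little construction as possible. We give each SS player an integer and call the product of the non-investors' integers the *load*. The SS players keep the load from falling below a target $T$, and a single SC player keeps it from rising above $T$. The PSNE are then exactly the subsets with product $T$.

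The proof in [2] reduces from monotone 3-SAT, with two players per variable and one per clause. It shows that all clause players invest, that the two players of each variable disagree, and that each clause has an investing literal. Another route goes through kernels of directed graphs. An SS player can be made to invest exactly when some parent does not, and then the non-investors at a PSNE form a kernel. The theorem therefore also follows, after adding an isolated SC player, from the result of Chvátal [3] or of Papadimitriou and Peng [4, Theorem 3.1]. Those proofs use variable gadgets and an odd directed cycle for each clause. Our proof has no variable gadgets, no clause gadgets and no graph to design.

We do borrow ideas. An SC player who fails to invest can push its SS neighbors into investing, and then wants to invest after all; this is how [2] controls its clause players. The closest construction to ours is that of Yu, Zhou, Brantingham and Vorobeychik [5, Theorem 3.1] for public goods games. They add one universal player to an Independent Set instance to check the size of the solution. That player's best response is not monotone, so it is neither SC nor SS, and their reduction does not produce an $\alpha$-IDS game. Simon and Apt [6] encode a number problem, Partition, in another class of network games, using two gadgets that have no equilibrium.

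Table 1 compares our two reductions with the original one.

- We prove the theorem of Chan and Ortiz, and show that it holds even with *uniform transfers* and *exactly one SC player*, when parameters are written in binary (Theorem 1). For uniform-transfer SC+SS games, [2] gives a polynomial-time algorithm for the equilibria that obey an ordering constraint, extending work of Kearns and Ortiz [7]. Without that constraint, even the existence of a PSNE is NP-complete.
- For general graphs and any number of SC players, we show that the same argument works with small numbers and a single small transfer probability (Theorem 2). The proof of Theorem 1 does not depend on this.

**Table 1: Reductions to PSNE existence in SC+SS $\alpha$-IDS games**

| | Source problem | SS players | SC players | Transfers |
|:--|:--|:--|:--|:--|
| Chan and Ortiz [2] | Monotone 3-SAT | two per variable | one per clause | one value, on a formula graph |
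| Theorem 1 | Subset Product | one per number | one | uniform |
| Theorem 2 | Vertex Cover | one per vertex | one per vertex | one value, on a symmetric graph |

## 2 $\alpha$-IDS games: model, best responses, and equilibria

We use the model and notation of [2]. Each of $n$ players chooses $a_i=1$ (invest) or $a_i=0$ (not invest). Player $i$ has an investment cost $C_i>0$, a loss $L_i>0$, a direct risk $p_i\in[0,1]$, and a probability $\alpha_i\in[0,1]$ that investment fails to stop a transferred event. For $j\ne i$, the number $q_{ji}\in[0,1]$ is the probability of transfer from $j$ to $i$. The game graph has an edge $(j,i)$ when $q_{ji}>0$. The game has *uniform transfers* if $q_{ji}$ depends only on $j$. All parameters are rational numbers written in binary.

The *safety* and the *cost* of player $i$ at a joint action $\mathbf a$ are

$$
s_i=\prod_{j\ne i}\bigl[1-(1-a_j)q_{ji}\bigr],\qquad
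M_i=a_i\bigl[C_i+\alpha_i(1-s_i)L_i\bigr]+(1-a_i)\bigl[p_i+(1-p_i)(1-s_i)\bigr]L_i .
$$

Player $i$ is *SC* if $\alpha_i>1-p_i$ and *SS* if $\alpha_i<1-p_i$. An *SC+SS game* has players of both types.

**Definition** A joint action is a *PSNE* if no player can lower its cost by changing only its own action.

Let $R_i=C_i/L_i$, and define the *threshold* $\Delta_i=1-\frac{R_i-p_i}{1-p_i-\alpha_i}$. Subtracting the two possible costs gives

$$
M_i(0,\mathbf a_{-i})-M_i(1,\mathbf a_{-i})=L_i\,(1-p_i-\alpha_i)\,(\Delta_i-s_i).
$$

So whenever $s_i\neq\Delta_i$, the best response is unique:

$$
\text{an SC player invests iff } s_i>\Delta_i,\qquad \text{an SS player invests iff } s_i<\Delta_i. \tag{1}
$$

We may prescribe each player's type and any rational threshold $\Delta\in(0,1)$. Fix a rational constant $p\in(0,\tfrac14]$, and take $L_i=1$, $p_i=p$ and

$$
(\alpha_i,C_i)=(1,\;p\Delta)\ \text{ for SC},\qquad (\alpha_i,C_i)=(1-2p,\;p(2-\Delta))\ \text{ for SS}. \tag{2}
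$$

Substitution gives $\Delta_i=\Delta$ in both cases. Since $R_i<2p$, a small $p$ also meets the convention $R_i\ll1$ of [2].

## 3 Hardness results for $\alpha$-IDS games

We first prove the main theorem, and then adapt the argument to games with small parameters.

### 3.1 Deciding whether a PSNE exists

The only outside fact we need is that *Subset Product* is NP-complete [8, problem SP14]: given positive integers $w_1,\dots,w_m$ and $T$ in binary, decide whether some $N\subseteq\{1,\dots,m\}$ has $w(N)=T$, where $w(N)=\prod_{j\in N}w_j$.¹

**Theorem 1** *Deciding whether an $n$-player SC+SS $\alpha$-IDS game has a PSNE is NP-complete. It remains so for uniform-transfer games with exactly one SC player.*

**Proof** The problem is in NP, because each cost at a given joint action can be evaluated exactly in polynomial time.

For hardness, take an instance of Subset Product. After deleting all $w_j=1$ and setting aside trivial instances, we may assume that every $w_j\ge2$ and that $2\le T\le w_1\cdots w_m$.

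**Setting the parameters.** The players are $0,1,\dots,m$. Put $w_0=T$ and $q_{ji}=1-1/w_j$ for all $i\ne j$. Using (2), make player $0$ SC with threshold $1/(T+\frac12)$, and make every other player SS with threshold $1/(T-\frac12)$. This takes polynomial time.

Describe a joint action by its set $N$ of non-investors. Then $s_i=1/w(N\setminus\{i\})$, and we say that player $i$ *sees* the integer $w(N\setminus\{i\})$. There are no ties, and (1) becomes:

> Player $0$ invests iff it sees at most $T$. Every other player invests iff it sees at least $T$.

**Subset with product $T$ $\implies$ PSNE.** Let $N\subseteq\{1,\dots,m\}$ have $w(N)=T$. Every player outside $N$ sees exactly $T$, so investing is its best response. Every $i\in N$ sees $T/w_i<T$, so not investing is its best response.

**PSNE $\implies$ subset with product $T$.** Let $N$ be the set of non-investors at a PSNE. If $0\in N$, then all other players see at least $w_0=T$ and so invest. But then player $0$ sees $1$ and prefers to invest, a contradiction. Hence player $0$ invests, which means that $w(N)\le T$.

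If some other player also invests, it sees $w(N)$, so $w(N)\ge T$. If none does, then $w(N)=w_1\cdots w_m\ge T$. In either case $w(N)=T$. □

### 3.2 Games with small parameters

The games above use large integers. Their transfer probabilities also need not satisfy

$$
p_i+\sum_{j\ne i}q_{ji}\le1\quad\text{for all } i. \tag{3}
$$

Condition (3) is not part of the model definition or of Theorem 1 in [2], but it is imposed in the experiments there. Neither large integers nor a violation of (3) is needed for hardness.

To show this we use *Vertex Cover*, which is NP-complete [9]: given a graph $H$ and an integer $k$, decide whether some set of at most $k$ vertices meets every edge. The reduction is a monotone counterpart of the one in [5]. It rests on the familiar link between equilibria of substitute games and maximal independent sets [10], whose complements are the minimal vertex covers.

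**Theorem 2** *Deciding whether an $n$-player SC+SS $\alpha$-IDS game has a PSNE remains NP-complete when the game graph is symmetric, all edges have the same transfer probability, condition (3) holds, and every parameter has numerator and denominator $O(n)$.*

**Proof** Let $H$ have vertex set $U$, with $|U|=m\ge2$ and degrees $d(v)$. We may assume that $H$ has no isolated vertices and that $0\le k\le m$.

**Setting the parameters.** The vertices in $U$ are SS players. Add a set $Z$ of $m$ SC players, each adjacent to all of $U$ and to no one else, so that $n=2m$. Give every edge transfer probability $q=1/(2n)$ in both directions. Then (3) holds, and a player with $\ell$ non-investing neighbors has safety $(1-q)^\ell$. Using (2), choose thresholds with

$$
(1-q)^{d(v)}<\Delta_v<(1-q)^{d(v)-1}\quad(v\in U),\qquad (1-q)^{k+1}<\Delta_z<(1-q)^{k}\quad(z\in Z).
$$

Each of these intervals has length at least $q(1-q)^m\ge q(1-mq)>q/2$. We can therefore find, in polynomial time, thresholds that are multiples of $q/2=1/(4n)$. All parameters then have the stated size. There are no ties, and (1) becomes:

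> A player in $Z$ invests iff at most $k$ of its neighbors do not invest. A player $v\in U$ invests iff at least $d(v)$ of its neighbors do not invest.

**PSNE $\iff$ minimal vertex cover of size at most $k$.** At a PSNE, all players in $Z$ act alike, since they have the same neighbors and the same rule. If they do not invest, then all of $U$ invests because $m\ge d(v)$, and so they prefer to invest. Hence all of $Z$ invests at every PSNE.

Now consider any joint action in which all of $Z$ invests, and let $N\subseteq U$ be its set of non-investors. The players in $Z$ best-respond iff $|N|\le k$. The players in $U$ best-respond iff, for every $v\in U$,

$$
v\notin N\iff\text{all neighbors of } v \text{ in } H \text{ lie in } N .
$$

The forward implications say that $N$ is a vertex cover. The backward implications say that no vertex can be removed from this cover. So the PSNE correspond exactly to the minimal vertex covers of size at most $k$. Since every vertex cover contains a minimal one, a PSNE exists iff $H$ has a vertex cover of size at most $k$. □

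The reduction in [2] retains one feature that ours lack: its numerical parameters can be constants independent of the instance.

## Footnotes

¹ The standard proof is immediate from Exact Cover [9]. Label the $u$ elements of the ground set with the first $u$ primes, replace each set by the product of its labels, and let $T$ be the product of all labels. These numbers are computable in polynomial time. By unique factorization, a subfamily has product $T$ iff it partitions the ground set.
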